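\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks

\newcommand{\E}{\mathsf{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\rmT}{\mathrm{T}}
\newcommand{\rfix}{\rho_{\mathrm{fix}}}
\newcommand{\runc}{\rho_{\mathrm{unc}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}

\begin{document}

\title{{\huge Uncoded Transmission is Minimax for Bandwidth Compression over Arbitrary Additive Channels at Low SNR without Shared Randomness}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Random Gaussian codebooks convey an arbitrary source over an arbitrary additive channel at the ratio of the Gaussian capacity to the Gaussian rate-distortion function. This guarantee is an average over the codebooks. We ask what one fixed code can guarantee when the noise is only known to be independent of the transmission and to have power at most one, so that its law may have memory and may depend on the code. We solve this problem at low signal-to-noise ratio $P$ when $k\ge n$ zero-mean source symbols are sent in $n$ channel uses. For a white source and $P\le1/9$, the minimax mean squared error is attained, at every blocklength, by sending $n$ symbols uncoded and discarding the rest. For a source with covariance eigenvalues $\lambda_1\ge\dots\ge\lambda_k$, sending the $n$ principal components uncoded is minimax if $P\le(\lambda_n/\lambda_1)^2/200$. For memoryless sources of variance $\sigma^2$, distortion levels $D\in(\sigma^2/(1+P),\sigma^2)$ and $P\le1/9$, we also find the optimal ratio $k/n$ under a vanishing excess-distortion probability. It is the ratio of uncoded transmission, which is strictly smaller than that of the random ensemble. Under this criterion, uncoded transmission is strictly suboptimal for every $P>1/3$; the range $1/9<P\le1/3$ remains open. The converses rest on a new inequality for estimating a Gaussian vector from a noisy sum of identically encoded signals.
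\end{abstract}

\section{Introduction}
A joint source-channel code maps $k$ source symbols into $n$ channel inputs so that the receiver can reproduce the source to within a distortion $D$. For a Gaussian source of variance $\sigma^2$ and a Gaussian channel with signal-to-noise ratio (SNR) $P$, the best asymptotic value of $k/n$ is the quotient $\mathrm{C}(P)/\mathrm{R}(\sigma^2,D)$ of the capacity and the rate-distortion function~\cite{shannon}. If $k=n$, it suffices to scale the source and send it uncoded~\cite{goblick}. If $k>n$, which is called {\em bandwidth compression}, long nonlinear codes do strictly better than uncoded transmission at every positive SNR.

These coding gains are usually regarded as robust. Lapidoth showed that random Gaussian codebooks with Euclidean decoding and encoding rules retain their Gaussian performance for other noises~\cite{lap96} and other sources~\cite{lap97} of the same power. Second-order refinements were given in~\cite{std,ztm-rd}. Our starting point is the work of Zhou, Tan and Motani~\cite{ztm}, who joined these results into a theory of joint source-channel coding (JSCC) for arbitrary memoryless sources and additive channels. Their scheme attains $\mathrm{C}(P)/\mathrm{R}(\sigma^2,D)$ without knowing either law. They found its dispersion and showed that separation loses only in the second-order term.

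The aim in~\cite{ztm} is one code that serves for arbitrary sources and noises, while the quantity analyzed is an average over a random ensemble. For each noise law, some realization of the codebooks is good, but the realization may depend on the law. Mahmood, Viswanathan and Du~\cite{mvd} recently pointed out the same difficulty for their own channel-blind codes. The distinction matters in practice: a deployed system uses one published code, and its noise includes other transmitters which use that code.

In this paper the code is chosen first and the noise law second. We optimize over all encoders and decoders, and we find that at low SNR none of the coding gain of bandwidth compression survives.

\subsection{Main Contributions and Related Works}
Throughout, the source has zero mean, the noise is independent of the transmission and has power at most one, and the terminals share no secret randomness. We prove the following.
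\begin{enumerate}
\item We determine the minimax mean squared error for all $k\ge n$ when the source is white and $P\le1/9$, and for a general covariance when $P\le(\lambda_n/\lambda_1)^2/200$ (Theorem~\ref{thm:mse}). It is attained by uncoded transmission, and the formula has no remainder term.
\item For a white Gaussian source and $P\le1/18$, we show that the same lower bound is already forced by white Gaussian noise together with {\em one} interferer which runs the same encoder (Theorem~\ref{thm:one}).
\item Under the excess-distortion criterion of~\cite{ztm}, with vanishing probability and $D>\sigma^2/(1+P)$, we show that uncoded transmission attains the optimal ratio $k/n$ if $P\le1/9$ and does not attain it if $P>1/3$ (Theorem~\ref{thm:ratio}). Hence, for $P\le1/9$ and our class of noises, the ensemble guarantee cannot be derandomized even to first order.
\end{enumerate}

Our channel is the Gaussian arbitrarily varying channel (AVC). Its capacity is $\mathrm{C}(P)$ with shared randomness~\cite{hn}. Without shared randomness, it is $\mathrm{C}(P)$ for $P>1$ and zero for $P\le1$~\cite{cn}; see also~\cite{hjbj} for stochastic encoders and~\cite{hk} for list decoding. The capacity vanishes because the noise can imitate the transmitter, an idea that goes back to~\cite{bbt}. Zero capacity rules out separation, but it does not determine the optimal distortion, as the case $1/3<P\le1$ of Theorem~\ref{thm:ratio} illustrates.

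Linear strategies are known to solve several jamming games with matched bandwidth~\cite{basar,basarwu,arb}. There, Gaussian noise and Shannon's converse are available to certify optimality. For $k>n$ and long blocks, independent Gaussian noise cannot do so, since nonlinear codes beat uncoded transmission against it. Vora and Kulkarni~\cite{vk} proved asymptotic minimax theorems for lossy JSCC over AVCs. Their construction uses a reliable deterministic channel code, which does not exist in our regime. Our converse is also related to computing a sum over a multiple-access channel, where Nazer and Gastpar~\cite{ng} showed that uncoded transmission is optimal for $k=n$. We know of no earlier exact solution of our problem for $k>n$.

The converse uses the Hoeffding decomposition in the manner of~\cite{es,dks}, the Hermite expansion, and Shannon's converse. The new step is to apply the last of these to an auxiliary, less noisy channel and only to the nonlinear part of the optimal estimate. The scheme for $P>1/3$ combines hybrid digital-analog superposition~\cite{mp} with list decoding and a codebook selection argument modeled on~\cite{cn}.

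\subsection{Organization of the Rest of the Paper}
Section~\ref{sec:setup} describes the model, and Section~\ref{sec:main} states and discusses the results. Section~\ref{sec:finite} proves the finite blocklength theorems and Section~\ref{sec:ratio} proves the asymptotic one. The construction of a codebook is deferred to the Appendix.

\section{The Joint Source-Channel Coding Setup}
\label{sec:setup}
\subsection{Notation}
Logarithms are natural and $[a:b]:=\{a,\dots,b\}$. The distortion measure is $d(s^k,\hat s^k):=\|s^k-\hat s^k\|^2/k$. We omit the superscript giving the length of a vector when it is clear. For symmetric matrices, $A\preceq A'$ means that $A'-A$ is positive semidefinite. For $\Gamma\succeq0$, we write $\langle x,y\rangle_\Gamma:=x^\rmT\Gamma y$ and $\|x\|_\Gamma^2:=\langle x,x\rangle_\Gamma$.

\subsection{System Model}
A source $S^k$ is to be sent over the channel $Y^n=X^n+Z^n$.
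\begin{definition}
A {\em $(k,n)$-fixed code} consists of an encoder $f$, which is a Markov kernel from $\bbR^k$ to $\bbR^n$ producing $X^n$ from $S^k$, and a measurable decoder $\phi:\bbR^n\to\bbR^k$. A {\em noise} is any random vector $Z^n$ that is independent of $(S^k,X^n)$. Its law may depend on $(f,\phi)$.
\end{definition}
Thus the encoder may use private randomness, and deterministic codes are a special case. The noise sees neither the source realization nor the channel input.

\subsection{Motivation for and Remarks on the System Model}
Unlike~\cite{ztm}, we do not require the noise to be memoryless. To first order, the random ensemble does not need this requirement. A spherical ensemble is rotationally invariant, so its error probability depends on the noise only through $\|Z^n\|$, and it attains $\mathrm{C}(P)/\mathrm{R}(\sigma^2,D)$ against all the noises of Definition~\ref{def:ratio} below, provided they are independent of the codebooks~\cite{hn,lap96,lap97}. Our model therefore measures the cost of fixing the code within the class of noises that the ensemble handles. The noises used in our converses do have memory, so the results do not conflict with those of~\cite{ztm}.

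We take the source to have zero mean, since a predictable part of the transmission could be cancelled by the noise. No moments beyond the second are assumed.

\subsection{Definitions}
Let $\Gamma\succeq0$ be a $k\times k$ matrix with eigenvalues $\lambda_1\ge\dots\ge\lambda_k$, and let $\calS(\Gamma)$ be the set of all source laws with mean zero and covariance $\Gamma$.
\begin{definition}
The {\em minimax mean squared error} is
\begin{equation}
D^*(k,n,P,\Gamma):=\inf_{(f,\phi)}\ \sup_{\calS(\Gamma)}\ \sup_{Z^n:\,\E\|Z^n\|^2\le n}\E\big[d(S^k,\phi(X^n+Z^n))\big],
\end{equation}
where the infimum is over $(k,n)$-fixed codes with $\E\|X^n\|^2\le nP$ for every source in $\calS(\Gamma)$.
\end{definition}

\begin{definition}
\label{def:ratio}
A sequence of noises is {\em admissible} if $\Pr\{\|Z^n\|^2>\beta n\}\to0$ for every $\beta>1$. A ratio $\rho>0$ is {\em achievable} if there are $(k_n,n)$-fixed codes with $k_n/n\to\rho$ and $\|X^n\|^2\le nP$ such that
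\begin{equation}
\Pr\big\{d(S^{k_n},\phi(X^n+Z^n))>D\big\}\to0
\end{equation}
for every i.i.d.\ source with mean zero and variance $\sigma^2$ and every admissible sequence of noises. The supremum of the achievable ratios is denoted by $\rfix(P,\sigma^2,D)$.
\end{definition}
Every i.i.d.\ noise with unit second moment is admissible.

\section{Main Results and Discussions}
\label{sec:main}
\subsection{Preliminaries}
Let $\mathrm{C}(P):=\frac12\log(1+P)$ and $\mathrm{R}(\sigma^2,D):=\frac12\log\frac{\sigma^2}{D}$ for $D\in(0,\sigma^2)$. Define
\begin{equation}
\alpha:=\frac{P}{1+P},\qquad
\rho^*:=\frac{\mathrm{C}(P)}{\mathrm{R}(\sigma^2,D)},\qquad
\runc:=\frac{\alpha}{1-D/\sigma^2}.
\end{equation}
Since $-\log(1-x)/x$ is strictly increasing on $(0,1)$,
\begin{equation}
1<\runc<\rho^*\quad\text{whenever}\quad\frac{\sigma^2}{1+P}<D<\sigma^2. \label{eq:order}
\end{equation}
By {\em uncoded transmission} we mean that the encoder sends the $n$ leading principal components of the source, all multiplied by one constant. The decoder multiplies $Y^n$ by another constant and reproduces the other components by zero.

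\subsection{Exact Results at Finite Blocklength}
\begin{theorem}
\label{thm:mse}
Let $k\ge n\ge1$ and $\lambda_n>0$. Suppose that either
\begin{enumerate}
\item[(a)] $\lambda_1=\lambda_n$ and $0<P\le1/9$, or
\item[(b)] $0<P\le(\lambda_n/\lambda_1)^2/200$.
\end{enumerate}
Then uncoded transmission is minimax, and
\begin{equation}
D^*(k,n,P,\Gamma)=\frac1k\bigg(\sum_{i=1}^k\lambda_i-\frac{P}{1+P}\sum_{i=1}^n\lambda_i\bigg). \label{eq:mse}
\end{equation}
In particular, $D^*(k,n,P,\sigma^2I)=\sigma^2(1-\alpha n/k)$ for all $k\ge n$ and $P\le1/9$.
\end{theorem}
We prove Theorem~\ref{thm:mse} in Section~\ref{sec:finite}, and add three comments here.

First, the converse uses only the Gaussian source and one noise law, which is determined by the encoder. It therefore remains valid if the source is known to be Gaussian and the decoder is told the noise law.

Second, the thresholds do not involve the blocklengths. Part (b) applies uniformly in $k\ge n$ to every stationary source whose spectral density lies between two positive constants. For colored sources, the cost of fixing the code can be large. Let $k=n$, with $\theta n$ eigenvalues equal to $\chi>1$ and the others equal to one. With shared randomness, one can put all the power on the strong components and send them in a uniformly random subspace, which contains a fraction $\theta$ of the noise energy on average. This reduces the total squared error by $n\chi P/(1+P/\theta)$. By part (b), a fixed code reduces it by at most $n\alpha(\theta\chi+1-\theta)$ for small $P$. As $P\to0$, the quotient tends to $\chi/(\theta\chi+1-\theta)$, which can be arbitrarily large.

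Third, the classical imitation argument settles the complementary case $k\le n$ when $1/P$ is an integer. Let the noise be the sum of $1/P$ centered, independently generated channel inputs. By symmetry, $\E[S^k|Y^n]$ is then the conditional mean of the average of $1+1/P$ independent sources, so its second moment is at most $\alpha\tr\Gamma$. Sending all $k$ symbols uncoded meets this bound. Together with Theorem~\ref{thm:mse}, this gives
\begin{equation}
D^*(k,n,P,\sigma^2I)=\sigma^2\big(1-\alpha\min\{1,n/k\}\big)\quad\text{for all $k,n$ and }1/P\in\{9,10,\dots\}.
\end{equation}
The imitation bound does not depend on $n$, and for $k>n$ it is weaker than Shannon's bound. Neither bound gives~\eqref{eq:mse}.

At a slightly lower SNR, the noise in the converse can be taken to be an ordinary one.
\begin{theorem}
\label{thm:one}
Let $k\ge n\ge1$, $S^k\sim\calN(0,\sigma^2I)$ and $0<P\le1/18$. Consider any fixed code with $\E\|X^n\|^2\le nP$. Let $Z^n=\tilde X^n+G^n$, where $\tilde X^n$ is an independent copy of $X^n$ and $G^n\sim\calN(0,(1-P)I)$ is independent of everything else. Then
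\begin{equation}
\E\big[d(S^k,\phi(Y^n))\big]\ge\sigma^2(1-\alpha n/k).
\end{equation}
\end{theorem}
The proof is also in Section~\ref{sec:finite}. It follows that, for a white source and $P\le1/18$, uncoded transmission remains minimax if the unit noise power is divided between white Gaussian noise and an arbitrary component, as long as the latter is allowed power at least $P$. Moreover, if $\tilde S^k$ denotes the source behind $\tilde X^n$, then $\E[S^k+\tilde S^k|Y^n]=2\E[S^k|Y^n]$. Under the same conditions, uncoded transmission is thus optimal among pairs of {\em identical} encoders for the sum computation problem of~\cite{ng}.

\subsection{The Optimal Bandwidth Ratio}
\begin{theorem}
\label{thm:ratio}
Let $\sigma^2/(1+P)<D<\sigma^2$.
\begin{enumerate}
\item[(a)] If $P\le1/9$, then $\rfix(P,\sigma^2,D)=\runc<\rho^*$.
\item[(b)] If $P>1/3$, then $\rfix(P,\sigma^2,D)>\runc$.
\end{enumerate}
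\end{theorem}
We prove Theorem~\ref{thm:ratio} in Section~\ref{sec:ratio}, and add two comments.

First, the following calculation, which is made rigorous there, explains why a threshold appears. Move a small fraction $\delta$ of the received power from the analog signal to a digital description of the discarded symbols. Suppose the noise imitates $J-1$ digital codewords. Per channel use and in units of $\sigma^2$, the analog layer loses $\delta$. The decoder has to average $J$ descriptions, so the digital layer gains only $\delta/J$. However, the decoder can subtract all $J$ codewords, which gains a further $\alpha J\delta$. The net gain is $\delta(\alpha J+1/J-1)$. It is positive for every $J\ge1$ exactly when $\alpha>1/4$, that is, when $P>1/3$. The critical case is $J=2$, which is why our converse for white sources uses a single interferer.

Second, we have not found the exact threshold. Whether uncoded transmission is optimal for $1/9<P\le1/3$ is open. We also make no claim about the second-order term of fixed codes at a non-vanishing excess-distortion probability.

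\section{Proof of the Finite Blocklength Results (Theorems~\ref{thm:mse} and~\ref{thm:one})}
\label{sec:finite}
\subsection{Preliminaries}
\label{sec:prelim}
\subsubsection{A Channel with Exchangeable Inputs}
Let $S\sim\calN(0,I_k)$ and $X\in\bbR^{n_0}$ have any joint law under which $X$ has mean zero and covariance $U=\diag(u_1,\dots,u_{n_0})$, with all $u_j>0$. For $K\ge2$, let $(S^{(i)},X^{(i)})$, $i\in[1:K]$, be independent copies of this pair, the first being $(S,X)$ itself. Let $G\sim\calN(0,I_{n_0})$ be independent of them, and set
\begin{equation}
Y:=X^{(1)}+\dots+X^{(K)}+G. \label{eq:Y}
\end{equation}
We wish to bound the second moment of $\E[S|Y]$.

We separate the encoder and the estimator into linear and nonlinear parts. For the encoder, let
\begin{equation}
B:=\E[XS^\rmT],\qquad W:=X-BS,\qquad\Omega:=\E[WW^\rmT]=U-BB^\rmT,
\end{equation}
and let $\omega_j:=\Omega_{jj}\in[0,u_j]$. For the estimator, let
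\begin{equation}
r:=\E[S|Y]-B^\rmT(KU+I)^{-1}Y.
\end{equation}
The orthogonality principle gives
\begin{equation}
\E[r]=0,\qquad\E[Yr^\rmT]=0,\qquad\E[Sr^\rmT]=\E[rr^\rmT], \label{eq:orth}
\end{equation}
and hence, for every $\Gamma\succeq0$,
\begin{equation}
\E\big\|\E[S|Y]\big\|_\Gamma^2=\tr\big(\Gamma B^\rmT(KU+I)^{-1}B\big)+\E\|r\|_\Gamma^2. \label{eq:split}
\end{equation}
Since $r$ is symmetric in the $K$ copies, \eqref{eq:orth} also gives
\begin{equation}
\E[Gr^\rmT]=-K\,\E[Xr^\rmT]. \label{eq:Gr}
\end{equation}
Power spent on $W$ decreases the first term of~\eqref{eq:split}. We will show that at low SNR the second term cannot make up the loss.

\subsubsection{An Auxiliary Channel}
Choose $\tau_j\in[1/K,1)$ and let $T:=\diag(\tau_1,\dots,\tau_{n_0})$. Write $G=G'+G''$, where $G'\sim\calN(0,T)$ and $G''\sim\calN(0,I-T)$ are independent of each other and of the $K$ pairs. Define
\begin{equation}
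V:=X+G',\qquad r_V:=\E[S|V]-B^\rmT(U+T)^{-1}V,\qquad\Lambda:=I-B^\rmT(U+T)^{-1}B.
\end{equation}
Here $\E[r_VV^\rmT]=0$, and $\Lambda$ is the error covariance of the best linear estimate of $S$ from $V$. Since $Y-V$ is independent of $(S,X,G')$ and $r$ is a function of $Y$,
\begin{equation}
\tilde r:=\E[r|V]=\E[r|X,G']=\E[r|S,X,G']. \label{eq:rtilde}
\end{equation}
Let $r^\circ:=\tilde r-\E[\tilde rV^\rmT](U+T)^{-1}V$ be what remains of $\tilde r$ after linear regression on $V$.

The next three lemmas bound $r_V$, bound $r^\circ$, and relate both to $r$.

\begin{lemma}
\label{lem:info}
The matrix $\Lambda$ is positive definite, and
\begin{equation}
\E\big[r_V^\rmT\Lambda^{-1}r_V\big]\le\sum_{j=1}^{n_0}\log\Big(1+\frac{\omega_j}{\tau_j}\Big).
\end{equation}
\end{lemma}
\begin{proof}
Computing the determinant of the covariance of $(S,V)$ in two ways gives
\begin{equation}
\det\Lambda\cdot\det(U+T)=\det(\Omega+T)>0. \label{eq:schur}
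\end{equation}
The covariance of $S-\E[S|V]$ is $\Lambda-\E[r_Vr_V^\rmT]$. Since $S$ is standard Gaussian, the maximum entropy bound and the inequality $-\log(1-x)\ge x$ give
\begin{equation}
2I(S;V)\ge-\log\det\big(\Lambda-\E[r_Vr_V^\rmT]\big)\ge-\log\det\Lambda+\E\big[r_V^\rmT\Lambda^{-1}r_V\big].
\end{equation}
On the other hand, $2I(S;V)\le2I(X;V)\le\log\det(U+T)-\log\det T$. By~\eqref{eq:schur}, the quantity of interest is at most $\log\det(\Omega+T)-\log\det T$. Hadamard's inequality completes the proof.
\end{proof}

\begin{lemma}
\label{lem:contract}
Suppose that
\begin{equation}
\kappa\ge\tau_j^2\quad\text{and}\quad\kappa\ge\frac{\tau_j(1+Ku_j)}{K(u_j+\tau_j)}\qquad\text{for all }j\in[1:n_0]. \label{eq:kappa}
\end{equation}
Then $\E[r^\circ(r^\circ)^\rmT]\preceq\kappa\,\E[rr^\rmT]$.
\end{lemma}
\begin{proof}
Since $\tau_j\ge1/K$, the second condition implies that $\kappa\ge1/K$. Fix $v\in\bbR^k$, and let $\xi:=\langle v,r\rangle$ and $h:=\E[\xi X]$. By symmetry and~\eqref{eq:Gr}, the projection of $\xi$ onto the span of the coordinates of $X^{(1)},\dots,X^{(K)},G$ is
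\begin{equation}
\xi_0:=\sum_jh_j\bigg(\frac1{u_j}\sum_{i=1}^KX_j^{(i)}-KG_j\bigg),\qquad\text{with}\quad\E[\xi_0^2]=\sum_jh_j^2\,\frac{K(1+Ku_j)}{u_j}.
\end{equation}
The remainder $\zeta:=\xi-\xi_0$ has mean zero, is symmetric in the copies, and is orthogonal to all these coordinates. We treat $\xi_0$ and $\zeta$ separately.

We have $\E[\xi_0|X,G']=\sum_jh_j(X_j/u_j-KG_j')$. After linear regression on $V$, its second moment is
\begin{equation}
\sum_jh_j^2\bigg(\frac1{u_j}+K^2\tau_j-\frac{(1-K\tau_j)^2}{u_j+\tau_j}\bigg)
=\sum_jh_j^2\,\frac{\tau_j(1+Ku_j)^2}{u_j(u_j+\tau_j)}\le\kappa\,\E[\xi_0^2]. \label{eq:lin}
\end{equation}

Next let $\zeta_0:=\E[\zeta|G]$ and $\zeta_i:=\E[\zeta|X^{(i)},G]-\zeta_0$ for $i\in[1:K]$. Given $G$, the variables $\zeta_1,\dots,\zeta_K$ are independent and centered. Thus $\zeta_0,\dots,\zeta_K$ are mutually orthogonal, and $\E[\zeta\zeta_i]=\E[\zeta_i^2]$. Bessel's inequality and symmetry give
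\begin{equation}
\E[\zeta^2]\ge\E[\zeta_0^2]+K\,\E[\zeta_1^2]. \label{eq:bessel}
\end{equation}
Moreover, $\E[\zeta|X,G']=\E[\zeta_0|G']+\E[\zeta_1|X,G']$. The two terms are orthogonal because $\E[\zeta_1|G',G'']=0$.

The function $\zeta_0$ of $G$ is orthogonal to all affine functions, so its Hermite expansion contains only multi-indices $(p_j)$ with $\sum_jp_j\ge2$. Conditioning on $G'$ maps the corresponding Hermite polynomial of $G$ to $\prod_j\tau_j^{p_j/2}$ times the same polynomial of $T^{-1/2}G'$. Therefore, by~\eqref{eq:bessel},
\begin{equation}
\E\big[\E[\zeta|X,G']^2\big]\le\Big(\max_j\tau_j^2\Big)\E[\zeta_0^2]+\E[\zeta_1^2]\le\kappa\,\E[\zeta^2]. \label{eq:nonlin}
\end{equation}

Finally, $\E[\zeta|X,G']$ is orthogonal to every linear function of $(X,G')$. It is thus unchanged by the regression on $V$, and $\E[\langle v,r^\circ\rangle^2]$ is the sum of the left sides of~\eqref{eq:lin} and~\eqref{eq:nonlin}. This sum is at most $\kappa\,\E[\xi^2]$.
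\end{proof}

\begin{lemma}
\label{lem:identity}
Let $\Theta:=(KT-I)(U+T)^{-1}\succeq0$ and $\bar W:=\frac1K\sum_{i}(X^{(i)}-BS^{(i)})$, so that $\bar W$ has covariance $\Omega/K$. Then
\begin{equation}
(I+B^\rmT\Theta B)\,\E[rr^\rmT]=\E[r_V(r^\circ)^\rmT]-B^\rmT\Theta\,\E[\bar Wr^\rmT]. \label{eq:identity}
\end{equation}
\end{lemma}
\begin{proof}
By~\eqref{eq:orth}, \eqref{eq:rtilde} and $\E[r_VV^\rmT]=0$,
\begin{equation}
\E[rr^\rmT]=\E[S\tilde r^\rmT]=\E\big[\E[S|V]\tilde r^\rmT\big]=\E[r_V(r^\circ)^\rmT]+B^\rmT(U+T)^{-1}\E[Vr^\rmT].
\end{equation}
The conditional mean of $G'$ given $G$ and the $K$ inputs is $TG$. Hence~\eqref{eq:Gr} gives $\E[Vr^\rmT]=(I-KT)\E[Xr^\rmT]$. By~\eqref{eq:orth} and symmetry, $\E[Xr^\rmT]=B\,\E[rr^\rmT]+\E[\bar Wr^\rmT]$. Substituting these two identities proves the claim.
\end{proof}

\subsubsection{The Case of One Interferer}
The auxiliary channel carries about $1/\tau_j$ times as much information as the true one. Lemma~\ref{lem:contract} recovers a factor $\kappa$, which is close to $\max\{\tau_j^2,1/K\}$ at low SNR. For $K=2$ and $\tau_j$ near $1/\sqrt2$, the product is below one. This yields our main inequality.

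\begin{lemma}
\label{lem:two}
If $K=2$, then $\E\|\E[S|Y]\|^2\le\sum_{j=1}^{n_0}\Psi(u_j)$, where
\begin{equation}
\Psi(u):=\begin{cases}u/(1+2u),&u\le1/8,\\ \min\{0.8u+0.005,\ \log(1+2u)\},&u>1/8.\end{cases}
\end{equation}
\end{lemma}
\begin{proof}
Let $\kappa$ and $(\tau_j)$ satisfy~\eqref{eq:kappa}, and put $b:=Br$. The trace of~\eqref{eq:identity} reads
\begin{equation}
\E\|r\|^2=\E\langle r_V,r^\circ\rangle-\sum_j\frac{2\tau_j-1}{u_j+\tau_j}\,\E\big[b_j^2+\bar W_jb_j\big]. \label{eq:trace}
\end{equation}
Furthermore,
\begin{align}
2\E\langle r_V,r^\circ\rangle&\le\kappa\,\E\big[r_V^\rmT\Lambda^{-1}r_V\big]+\kappa^{-1}\E\big[(r^\circ)^\rmT\Lambda r^\circ\big]\\
&\le\kappa\sum_j\log\Big(1+\frac{\omega_j}{\tau_j}\Big)+\E\|r\|^2-\sum_j\frac{\E[b_j^2]}{u_j+\tau_j}, \label{eq:amgm}
\end{align}
where~\eqref{eq:amgm} uses Lemmas~\ref{lem:info} and~\ref{lem:contract} and the definition of $\Lambda$. Inserting~\eqref{eq:amgm} into twice~\eqref{eq:trace} gives
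\begin{equation}
\E\|r\|^2\le\sum_j\bigg(\kappa\log\Big(1+\frac{\omega_j}{\tau_j}\Big)-\frac{\E\big[(4\tau_j-1)b_j^2+2(2\tau_j-1)\bar W_jb_j\big]}{u_j+\tau_j}\bigg).
\end{equation}
We complete the square in $b_j$, use $\E[\bar W_j^2]=\omega_j/2$, and add the linear term of~\eqref{eq:split}. The result is $\E\|\E[S|Y]\|^2\le\sum_j\Phi(u_j,\omega_j,\tau_j)$, where
\begin{equation}
\Phi(u,\omega,\tau):=\frac{u-\omega}{1+2u}+\kappa\log\Big(1+\frac\omega\tau\Big)+\frac{(2\tau-1)^2\,\omega}{(8\tau-2)(u+\tau)}.
\end{equation}

Fix $\kappa:=(11/15)^2=0.5377\ldots$ and choose $\tau$ separately for each coordinate. The first condition in~\eqref{eq:kappa} holds if $\tau\le11/15$. The second reads $\varphi(u,\tau):=\frac{\tau(1+2u)}{2(u+\tau)}\le\kappa$. Note that $(1+2u)/(u+\tau)$ is nondecreasing in $u$ for $\tau\ge1/2$. There are three choices.
\begin{enumerate}
\item For $u\le1/8$, take $\tau=11/15$. Then $\varphi\le55/103<\kappa$, and
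\begin{equation}
(1+2u)\bigg(\frac\kappa\tau+\frac{(2\tau-1)^2}{(8\tau-2)(u+\tau)}\bigg)\le\frac54\bigg(\frac{11}{15}+\frac{49}{870}\cdot\frac{120}{103}\bigg)<0.999.
\end{equation}
Since $\log(1+x)\le x$, it follows that $\Phi\le u/(1+2u)$.
\item For $1/8<u\le0.36$, we may take $\tau=0.6$, since then $\varphi\le0.5375<\kappa$. The first term of $\Phi$ is at most $0.8(u-\omega)$ and the third is at most $0.02\,\omega$. Maximizing over $\omega$ gives
\begin{equation}
\kappa\log\Big(1+\frac{\omega}{0.6}\Big)-0.78\,\omega\le\kappa\log\frac{\kappa}{0.468}-\kappa+0.468<0.005.
\end{equation}
Hence $\Phi\le0.8u+0.005$.
\item For any $u$, we may take $\tau=1/2$, since then $\varphi=1/2$. As $2\kappa>1$, the function $\Phi$ is increasing in $\omega\in[0,u]$, so $\Phi\le\kappa\log(1+2u)\le\log(1+2u)$. For $u\ge0.36$ we also have $\kappa\log(1+2u)\le0.8u+0.005$, because $\kappa\log1.72<0.293$ and $2\kappa/1.72<0.8$.
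\end{enumerate}
Taking the best available choice in each coordinate proves the lemma.
\end{proof}

\subsection{Achievability Proof}
Let $S_{\mathrm a}\in\bbR^n$ consist of the $n$ leading principal components, and let $\lambda_{\mathrm{sum}}:=\sum_{i\le n}\lambda_i$. Send $X^n=cS_{\mathrm a}$ with $c^2=nP/\lambda_{\mathrm{sum}}$, and estimate $S_{\mathrm a}$ by $\alpha Y^n/c$. The source has mean zero and is independent of the noise, so the squared error on these components has mean
\begin{equation}
(1-\alpha)^2\lambda_{\mathrm{sum}}+\frac{\alpha^2}{c^2}\E\|Z^n\|^2\le\Big((1-\alpha)^2+\frac{\alpha^2}P\Big)\lambda_{\mathrm{sum}}=(1-\alpha)\lambda_{\mathrm{sum}}.
\end{equation}
The discarded components contribute $\sum_{i>n}\lambda_i$. This proves the upper bound in~\eqref{eq:mse}.

\subsection{Converse Proof}
Fix a code and let the source be $\Gamma^{1/2}S$ with $S\sim\calN(0,I_k)$. The mean total squared error of any decoder is at least $\tr\Gamma-\E\|\E[S|Y^n]\|_\Gamma^2$. It therefore suffices to find a noise for which
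\begin{equation}
\E\big\|\E[S|Y^n]\big\|_\Gamma^2\le\alpha\lambda_{\mathrm{sum}}. \label{eq:goal}
\end{equation}
Let $\mu$ and $\Sigma$ be the mean and covariance of $X^n$, so that $\tr\Sigma\le nP$. We may assume that $\Sigma\ne0$. For an integer $K\in[2,1+1/P)$, put $\nu:=1+1/P-K$. Let $Z^n$ be the sum of $K-1$ independent copies of $X^n-\mu$ and an independent $\calN(0,\nu\Sigma)$ vector. Then $\E\|Z^n\|^2=\tr\Sigma/P\le n$.

The vector $Y^n-\mu$ lies in the range of $\Sigma$, which has some dimension $n_0\le n$. Applying $(\nu\Sigma)^{-1/2}$ on this range loses no information and gives the model~\eqref{eq:Y} with
\begin{equation}
U=uI,\qquad u=\frac1\nu,\qquad\frac u{1+Ku}=\alpha. \label{eq:white}
\end{equation}

\subsubsection{Theorem~\ref{thm:mse}(a)}
Take $K=2$. Then $u\le1/8$, and Lemma~\ref{lem:two} bounds the left side of~\eqref{eq:goal} by $\lambda_1n_0\alpha\le\alpha\lambda_{\mathrm{sum}}$.

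\subsubsection{Theorem~\ref{thm:mse}(b)}
Let $\chi:=\lambda_1/\lambda_n$ and $K:=\lceil31\chi^2\rceil$. Then $6K\le192\chi^2\le1/P$, so $x:=Ku\le1/5$. Take $\tau_j=\tau:=K^{-1/2}$ for all $j$ and $\kappa:=(1+x)/K$. These satisfy~\eqref{eq:kappa}.

The matrix $H:=B^\rmT B/u$ satisfies $0\preceq H\preceq I$ and has rank at most $n$. Let $\Delta:=\lambda_{\mathrm{sum}}-\tr(\Gamma H)$. The linear term in~\eqref{eq:split} equals $\alpha(\lambda_{\mathrm{sum}}-\Delta)$, so we must show that $\E\|r\|_\Gamma^2\le\alpha\Delta$. We use two facts:
\begin{equation}
\lambda_n(n-\tr H)\le\Delta,\qquad\tr\big(\Gamma(H-H^2)\big)\le\Delta. \label{eq:Delta}
\end{equation}
The first holds because, in an eigenbasis of $\Gamma$, the difference of its two sides is
\begin{equation}
\sum_{i\le n}(\lambda_i-\lambda_n)(1-H_{ii})+\sum_{i>n}(\lambda_n-\lambda_i)H_{ii}\ge0.
\end{equation}
The second holds because $2H-H^2$ has rank at most $n$ and eigenvalues in $[0,1]$, so that $\tr(\Gamma(2H-H^2))\le\lambda_{\mathrm{sum}}$.

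Here $\Theta=\theta I$ with $0\le\theta\le K$. The matrix $F:=(I+\theta uH)^{-1}$ commutes with $H$ and satisfies $0\preceq F\preceq I$. Multiplying~\eqref{eq:identity} on the left by $\Gamma F$ and taking traces gives
\begin{equation}
\E\|r\|_\Gamma^2=\E\langle Fr_V,r^\circ\rangle_\Gamma-\theta\,\E\langle FB^\rmT\bar W,r\rangle_\Gamma. \label{eq:weighted}
\end{equation}
We have $\Lambda\preceq I$, $\tr\Omega=u(n_0-\tr H)$ and $B^\rmT\Omega B=u^2(H-H^2)$. Lemma~\ref{lem:info} and~\eqref{eq:Delta} therefore give
\begin{align}
\E\|Fr_V\|_\Gamma^2&\le\lambda_1\E\|r_V\|^2\le\frac{\lambda_1\tr\Omega}\tau\le\frac{\chi u\Delta}\tau,\\
\E\|FB^\rmT\bar W\|_\Gamma^2&=\frac{u^2}K\tr\big(\Gamma F(H-H^2)F\big)\le\frac{u^2\Delta}K.
\end{align}
Lemma~\ref{lem:contract} gives $\E\|r^\circ\|_\Gamma^2\le\kappa\,\E\|r\|_\Gamma^2$. Applying the Cauchy--Schwarz inequality to both terms of~\eqref{eq:weighted}, we obtain
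\begin{equation}
\E\|r\|_\Gamma^2\le u\Delta\Big(\sqrt{\kappa\chi/\tau}+\sqrt x\Big)^2
\le u\Delta\Big(\sqrt{1.2/\sqrt{31}}+\sqrt{0.2}\Big)^2\le\frac56u\Delta\le\frac{u\Delta}{1+x}=\alpha\Delta.
\end{equation}
This proves Theorem~\ref{thm:mse}.

\subsubsection{Theorem~\ref{thm:one}}
Now let the noise be as in Theorem~\ref{thm:one}. Subtract $2\mu$ from $Y^n$, pass to an eigenbasis of $\Sigma$ and divide by $\sqrt{1-P}$. Coordinates with eigenvalue zero contain only independent noise and can be dropped. We obtain~\eqref{eq:Y} with $K=2$ and $\sum_ju_j\le n\epsilon$, where $\epsilon:=P/(1-P)\le1/17$.

The tangent to the concave function $u/(1+2u)$ at $\epsilon$ is
\begin{equation}
t_\epsilon(u):=\frac{u+2\epsilon^2}{(1+2\epsilon)^2}.
\end{equation}
It dominates $\Psi$ on $[0,1/8]$. Its slope is at least $(17/19)^2>0.8$. Also, $t_\epsilon(1/8)$ is decreasing in $\epsilon\in[0,1/8]$, so $t_\epsilon(1/8)\ge t_{1/17}(1/8)>0.105$. Hence $t_\epsilon(u)\ge0.8u+0.005\ge\Psi(u)$ for $u>1/8$ as well. Lemma~\ref{lem:two} now gives
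\begin{equation}
\E\big\|\E[S|Y^n]\big\|^2\le\sum_{j=1}^{n_0}t_\epsilon(u_j)\le n\,t_\epsilon(\epsilon)=n\alpha,
\end{equation}
which proves Theorem~\ref{thm:one}.

\section{Proof of the Optimal Bandwidth Ratio (Theorem~\ref{thm:ratio})}
\label{sec:ratio}
By scaling, we take $\sigma^2=1$.

\subsection{Preliminaries}
We first describe the codebook used for part (b). Fix $\rho>1$, $\beta>1$, powers $p,q>0$ with $p+q<P$, and $g\in(0,1)$ such that
\begin{equation}
(1-g^2)^{\rho-1}>1-\frac p{P_Y},\qquad\text{where }P_Y:=\beta+p+q. \label{eq:rate}
\end{equation}
Choose $c\in(0,\sqrt{p/P_Y})$ with $(1-g^2)^{\rho-1}>1-c^2$. Let $k:=\lfloor\rho n\rfloor$, $\ell:=k-n$ and $\eta:=n^{-1/8}$.

The index set $\calM$ is the disjoint union of $n^7$ subcodebooks, each of size $\lceil(1-g^2)^{-\ell/2}\rceil$. Each $m\in\calM$ carries unit vectors $x_m\in\bbR^n$ and $v_m\in\bbR^\ell$. We say that $m$ {\em fits} $y\in\bbR^n$ if $\langle x_m,y\rangle>c\|y\|$.

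Let $\calG_1$ be an $\eta$-net of the unit sphere of $\bbR^\ell$, and let $\calG_2$ be a $1$-net of the ball of radius $\sqrt{nP_Y}$ in $\bbR^n$, both of size $\exp(O(n\log n))$. For $s\in\calG_1$ and $t\in[1:n^7]$, let $m(s,t)$ be the index in subcodebook $t$ that maximizes $\langle s,v_m\rangle$.

\begin{lemma}
\label{lem:codebook}
For all large $n$, there is a codebook with the following properties. In both, $t$ is uniform on $[1:n^7]$ and $m=m(s,t)$.
\begin{enumerate}
\item[(i)] For all $s\in\calG_1$ and all unit vectors $e\in\bbR^\ell$ and $e'\in\bbR^n$, with probability at least $1-n^{-2}$,
\begin{equation}
|\langle v_m-gs,e\rangle|\le3\eta\quad\text{and}\quad|\langle x_m,e'\rangle|\le3\eta. \label{eq:C1}
\end{equation}
\item[(ii)] For all $a,z\in\calG_2$, there is a set $\calF(a,z)\subset\calM$ of size at most $\sqrt n$ such that, for all $s\in\calG_1$,
\begin{equation}
\Pr\big\{\text{some }m'\notin\calF(a,z)\cup\{m\}\text{ fits }\sqrt{np}\,x_m+\pi a+z\big\}\le4/n,
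\end{equation}
where $\pi$ is a uniformly random permutation of the coordinates, independent of $t$.
\end{enumerate}
\end{lemma}
The proof is in the Appendix.

\subsection{Achievability Proof}
Write the source as $(S_{\mathrm a},S_{\mathrm b})$, where $S_{\mathrm a}$ consists of the first $n$ symbols.

\subsubsection{Part (a)}
Let $1\le\rho<\runc$ and $0<q<P$. Send $\sqrt qS_{\mathrm a}$, or zero if this would violate the power constraint. Estimate $S_{\mathrm a}$ by $\sqrt q\,Y^n/(1+q)$ and $S_{\mathrm b}$ by zero. For admissible noise, Chebyshev's inequality given $Z^n$ shows that $\langle S_{\mathrm a},Z^n\rangle/n\to0$ in probability. By the weak law of large numbers, with probability tending to one the distortion is at most $1-q/(\rho(1+q))+o(1)$. This is below $D$ when $q$ is close to $P$. Hence $\rfix\ge\runc$.

\subsubsection{Part (b)}
We use the following lemma, which is proved at the end of this subsection.
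\begin{lemma}
\label{lem:hybrid}
With parameters as in~\eqref{eq:rate}, the ratio $\rho$ is achievable if
\begin{equation}
\rho(1-D)<\frac q{P_Y-Jp}+\frac{(\rho-1)g^2}J\qquad\text{for all integers }1\le J\le1+\frac\beta p. \label{eq:hybrid}
\end{equation}
\end{lemma}
By $1/(1-x)\ge1+x$ and the arithmetic-geometric mean inequality, the right side of~\eqref{eq:hybrid} is at least
\begin{equation}
\frac{q+2\sqrt{pq(\rho-1)g^2}}{P_Y}. \label{eq:lower}
\end{equation}
Evaluate~\eqref{eq:lower} at the boundary values $\rho=\runc$, $\beta=1$, $p=\delta(1+P)$, $q=P-p$ and $g^2=1-(1-\delta)^{1/(\rho-1)}$. As $\delta\downarrow0$, it equals $\alpha+(2\sqrt\alpha-1)\delta+O(\delta^2)$. If $P>1/3$, then $\alpha>1/4$, and for small $\delta$ this exceeds $\alpha=\runc(1-D)$. By continuity, the strict inequality persists at nearby parameters with $\rho>\runc$, $\beta>1$ and $p+q<P$ that satisfy~\eqref{eq:rate}. This proves part (b).

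\begin{proof}[Proof of Lemma~\ref{lem:hybrid}]
The encoder rounds $S_{\mathrm b}/\|S_{\mathrm b}\|$ to the nearest $s\in\calG_1$ (choosing any $s$ if $S_{\mathrm b}=0$), draws $t$ privately and uniformly, and sets $m=m(s,t)$. With $A:=\sqrt qS_{\mathrm a}$, it sends $\sqrt{np}\,x_m+A$, or zero if this would violate the power constraint.

Let $\eta':=n^{-1/10}$, so that $\eta=o(\eta')$. Given $y$, the decoder forms the list
\begin{equation}
\calL:=\big\{m':|\langle x_{m'},y\rangle-\sqrt{np}|\le\eta'\sqrt n\big\}.
\end{equation}
It retains those $m'\in\calL$ for which $|\langle x_{m'},x_{m''}\rangle|\le\eta'$ and $|\langle v_{m'},v_{m''}\rangle|\le\eta'$ for every other $m''\in\calL$. Call the retained set $\calL'$ and let $J:=|\calL'|$. If $1\le J\le1+\beta/p$, the decoder outputs
\begin{equation}
\hat S_{\mathrm a}:=\frac{\sqrt q}{P_Y-Jp}\Big(y-\sqrt{np}\sum_{m'\in\calL'}x_{m'}\Big),\qquad\hat S_{\mathrm b}:=\frac{g\sqrt\ell}J\sum_{m'\in\calL'}v_{m'}.
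\end{equation}
Otherwise it outputs zero.

Fix $\beta'\in(1,\beta)$. By admissibility and independence, it suffices to treat a deterministic noise $z$ with $\|z\|^2\le\beta'n$, uniformly in $z$. Since $A$ is exchangeable, we can write $A=\pi A_0$, where $A_0$ has the law of $A$, the permutation $\pi$ is uniform, and $A_0,\pi,S_{\mathrm b},t$ are independent. Let $a$ and $z'$ be the points of $\calG_2$ nearest to $A_0$ and $z$, and let $\calF:=\calF(a,z')$. This set is independent of $(\pi,S_{\mathrm b},t)$. The following statements hold together with probability tending to one.
\begin{enumerate}
\item $\|A\|^2=nq+o(n)$ and $\|S_{\mathrm b}\|^2=\ell+o(n)$. This is the weak law of large numbers.
\item $|\langle A,z\rangle|\le\eta\sqrt n\|z\|$, and $|\langle A,x_{m'}\rangle|$ and $|\langle S_{\mathrm b},v_{m'}\rangle|$ are at most $\eta\sqrt n$ for all $m'\in\calF$. Indeed, let $\bar A_0$ be the average of the coordinates of $A_0$. For every unit vector $e$,
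\begin{equation}
\E\big[\langle\pi A_0,e\rangle^2\,\big|\,A_0\big]\le n\bar A_0^2+\frac{\|A_0\|^2}{n-1},
\end{equation}
and the right side has mean at most $3q$. Also $\E[\langle S_{\mathrm b},v\rangle^2]=1$ for every unit vector $v$. By Markov's inequality and the union bound, the failure probability is $O(\sqrt n/(n\eta^2))=O(n^{-1/4})$.
\item $|\langle x_m,A\rangle|\le3\eta\|A\|$, $|\langle x_m,z\rangle|\le3\eta\|z\|$ and $|\langle v_m,s\rangle-g|\le3\eta$. Moreover, $|\langle x_m,x_{m'}\rangle|$ and $|\langle v_m-gs,v_{m'}\rangle|$ are at most $3\eta$ for all $m'\in\calF$. This follows from Lemma~\ref{lem:codebook}(i), applied given $(A_0,\pi,S_{\mathrm b})$.
\item No index outside $\calF\cup\{m\}$ fits $y':=\sqrt{np}\,x_m+\pi a+z'$. This is Lemma~\ref{lem:codebook}(ii), applied given $(A_0,S_{\mathrm b})$.
\end{enumerate}

Assume these statements and let $n$ be large. The power constraint is met, $\|y\|^2\le n(\beta'+p+q)+o(n)$, and $\|y-y'\|\le2$. Since $c<\sqrt{p/P_Y}$, every member of $\calL$ fits $y'$. Hence $\calL\subset\calF\cup\{m\}$. Next, $\langle x_m,y\rangle=\sqrt{np}+O(\eta\sqrt n)$, while $\langle x_m,x_{m'}\rangle$ and $\langle v_m,v_{m'}\rangle$ are $O(\eta)$ for all $m'\in\calF$. Hence $m\in\calL'$.

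Take $j:=\min\{J,\lfloor\beta/p\rfloor+2\}$ members of $\calL'$, and let $y_0$ be $y$ minus the corresponding $j$ vectors $\sqrt{np}\,x_{m'}$. Since $j$ is bounded,
\begin{equation}
\|y_0\|^2=\|y\|^2-jnp+o(n),\qquad\langle A,y_0\rangle=nq+o(n). \label{eq:resid}
\end{equation}
The Cauchy--Schwarz inequality gives $\|y_0\|^2\ge nq-o(n)$, so $jp\le\beta'+p+o(1)$. Thus $j\le1+\beta/p$, which forces $j=J$. Now~\eqref{eq:resid} and statements 1)--3) give
\begin{equation}
\|S_{\mathrm a}-\hat S_{\mathrm a}\|^2\le n\Big(1-\frac q{P_Y-Jp}\Big)+o(n),\qquad\|S_{\mathrm b}-\hat S_{\mathrm b}\|^2=\ell\Big(1-\frac{g^2}J\Big)+o(n).
\end{equation}
By~\eqref{eq:hybrid}, the sum is less than $kD$ for large $n$.
\end{proof}

\subsection{Converse Proof}
Let $P\le1/9$, let $\rho$ be achievable, and apply the corresponding codes to the standard Gaussian source. The noise used for Theorem~\ref{thm:mse}(a) need not be admissible, because its energy need not concentrate. We modify it in a few directions.

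Let $s_1,\dots,s_n$ be the eigenvalues of the covariance of $X^n$, and let $\nu:=1/P-1\ge8$. At most $P\sqrt n$ eigenvalues exceed $\sqrt n$. In the corresponding eigenbasis, let $G^n$ have independent centered Gaussian coordinates, of variance $\nu s_j$ if $s_j\le\sqrt n$ and of variance one otherwise. Let $Z^n:=\tilde X^n+G^n$, where $\tilde X^n$ is an independent copy of $X^n$.

We have $\|\tilde X^n\|^2\le nP$ and $\E\|G^n\|^2\le n(1-P)+P\sqrt n$. The coordinate variances of $G^n$ are $O(\sqrt n)$, so both $\|G^n\|^2$ and the centered variable $\langle\tilde X^n,G^n\rangle$ have variance $O(n^{3/2})$. Thus the noise is admissible.

Center $Y^n$, drop the coordinates with $s_j=0$, and normalize the Gaussian noise. This gives~\eqref{eq:Y} with $K=2$, where $u_j=1/\nu\le1/8$ if $s_j\le\sqrt n$ and $u_j=s_j\le nP$ otherwise. Lemma~\ref{lem:two} yields
\begin{equation}
\E\big\|\E[S^{k_n}|Y^n]\big\|^2\le n\alpha+P\sqrt n\log(1+2nP)=n\alpha+o(n). \label{eq:peak}
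\end{equation}

Project the decoder's output onto the ball of radius $3\sqrt{k_n}$. This changes nothing when the distortion is at most $D<1$ and $\|S^{k_n}\|\le2\sqrt{k_n}$, an event whose probability tends to one. The distortion of the projected output has a bounded second moment, so its mean is at most $D+o(1)$. By~\eqref{eq:peak}, this mean is at least $1-\alpha/\rho-o(1)$. Hence $\rho\le\runc$. Together with~\eqref{eq:order}, this completes the proof of Theorem~\ref{thm:ratio}.

\appendix[Proof of Lemma~\ref{lem:codebook}]
Draw all the $x_m$ and $v_m$ independently and uniformly from their unit spheres. We use two standard facts about a uniform unit vector $x\in\bbR^N$ and a fixed unit vector $e$. First, $\Pr\{|\langle x,e\rangle|>b\}\le2\exp(-Nb^2/2)$. Second, uniformly for $b$ in compact subsets of $(0,1)$,
\begin{equation}
\Pr\{\langle x,e\rangle>b\}=(1-b^2)^{N/2}\exp(O(\log N)); \label{eq:cap}
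\end{equation}
see~\cite{shannon59}.

{\em Property (i).} Fix $s$, $e$, $e'$ and $t$. By~\eqref{eq:cap} and the size of a subcodebook, $|\langle v_{m(s,t)},s\rangle-g|\le\eta/2$ except with superpolynomially small probability. The component of $v_{m(s,t)}$ orthogonal to $s$ has a uniform direction, and $x_{m(s,t)}$ is uniform. Hence, for large $n$, the bounds~\eqref{eq:C1} hold with $\eta$ in place of $3\eta$ except with probability $n^{-3}$.

These exceptional events are independent across $t$. By Hoeffding's inequality, they occur for more than a fraction $n^{-2}$ of the values of $t$ with probability at most $\exp(-n^3/2)$. Take a union bound over $s\in\calG_1$ and over $\eta$-nets, of size $\exp(O(n\log n))$, for $e$ and $e'$. Passing from the nets to all unit vectors adds at most $2\eta$.

{\em Property (ii).} Condition on all the $v_m$, and fix $a,z\in\calG_2$. Let $Y_0:=\sqrt{np}\,X_0+\pi a+z$, where $X_0$ is a uniform unit vector independent of $\pi$. For a unit vector $x$, define
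\begin{equation}
\psi(x):=\Pr\{\langle x,Y_0\rangle>c\|Y_0\|\}.
\end{equation}
By~\eqref{eq:cap} and the choice of $c$, there is a $\gamma>0$, not depending on $(a,z)$, such that $\sum_m\E[\psi(x_m)]\le\exp(-\gamma n)$ for large $n$.

Let $\calF=\calF(a,z):=\{m:\psi(x_m)>n^{-3}\}$. Its size is a sum of independent indicators with mean at most $n^3\exp(-\gamma n)$. Therefore
\begin{equation}
\Pr\{|\calF|>\sqrt n\}\le\big(n^3\exp(-\gamma n)\big)^{\sqrt n}. \label{eq:heavy}
\end{equation}
The sum $R:=\sum_{m\notin\calF}\psi(x_m)$ has independent terms in $[0,n^{-3}]$ and mean at most $\exp(-\gamma n)$. Hence $\E[\exp(n^3R)]\le2$ for large $n$, and
\begin{equation}
\Pr\{R>1/n\}\le2\exp(-n^2). \label{eq:light}
\end{equation}

Order $\calM$ linearly. Let $L_m\in[0,1]$ be the probability, over $\pi$ alone, that some $m'<m$ outside $\calF$ fits $\sqrt{np}\,x_m+\pi a+z$. This is a function of $(x_{m'})_{m'\le m}$, and the union bound gives
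\begin{equation}
\bar L_m:=\E\big[L_m\,\big|\,(x_{m'})_{m'<m}\big]\le\sum_{m'<m,\ m'\notin\calF}\psi(x_{m'})\le R.
\end{equation}
For fixed $s$, the $n^7$ indices $m(s,t)$ are distinct and do not depend on the $x_m$. The Azuma--Hoeffding inequality therefore gives
\begin{equation}
\Pr\bigg\{n^{-7}\sum_t\big(L_{m(s,t)}-\bar L_{m(s,t)}\big)>\frac1n\bigg\}\le\exp(-n^5/2). \label{eq:azuma}
\end{equation}
The same bound holds with the order reversed, which accounts for the indices $m'>m$. Outside the events in~\eqref{eq:heavy}, \eqref{eq:light} and the two versions of~\eqref{eq:azuma}, the requirement in (ii) holds for $(a,z,s)$. There are only $\exp(O(n\log n))$ such triples. Hence (i) and (ii) hold together with probability tending to one, and a suitable codebook exists.

\end{document}
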